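# Adaptive corruptions bring the dimension back into stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Lipschitz problems can be learned from $m$ samples with excess risk $O(1/\sqrt m)$ in any dimension, and corrupting an $\eta$ fraction of the distribution adds only $O(\eta)$. We determine what happens when the corruptions are chosen *after* the sample is drawn. In dimension $d$, the minimax excess risk is, up to absolute constants,
$$\frac1{\sqrt m}+\eta+\min\Big\{\sqrt\eta,\ \Big(\frac{\eta^3d}{m}\Big)^{1/4}\Big\}.$$
We also determine the rate for every level of smoothness. The lower bound resembles the argument of Nagarajan and Kolter against uniform convergence: to each sample we attach a "bad" dataset that depends on it and yet has exactly the law of a clean sample. The upper bound is attained by sampling from a Gibbs distribution built on a random half of the data. Regularized empirical risk minimization provably does not attain it.

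## 1 Introduction

Stochastic convex optimization is the standard example of learning without uniform convergence [2]. From $m$ samples, stochastic gradient descent (SGD) finds a point of excess risk $O(1/\sqrt m)$ whatever the dimension $d$, although uniform convergence needs $m=\Omega(d)$ [3]. The guarantee also tolerates bad data. If an *oblivious* adversary corrupts an $\eta$ fraction of the distribution before sampling, the risk grows by $O(\eta)$.

Does the guarantee survive an *adaptive* adversary, who inspects the sample and then rewrites an $\eta$ fraction of it? This is the strong contamination model of robust statistics. When uniform convergence holds, the two adversaries cost the same. For overparameterized problems the optimal rate has, to our knowledge, remained open. At $d=m\ge\eta^{-2}$, existing techniques place it anywhere between $\eta$ and $\sqrt\eta$.

We settle this question, with a lower bound that resembles an argument of Nagarajan and Kolter [1]. They attach to a training set $S$ a bad dataset $S'$, obtained by flipping signs, which has the same distribution as $S$. Any event of high probability must then contain both members of some such pair. In their work, the conclusion is that a proof technique fails. We show that a construction of this kind can be carried out within a corruption budget, and that it then makes every learner fail.

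**Contributions in more detail.** First, we find the minimax rate for all values of $m$, $d$, $\eta$ and the smoothness $H\in(0,\infty]$, with no logarithmic gap. It is
$$\Psi:=\frac1{\sqrt m}+\eta+\Delta,\qquad 
\Delta:=\min\Big\{\eta^{1/2},\ \Big(\frac{\eta^3d}{m}\Big)^{1/4},\ (H\eta^2)^{1/3},\ \Big(\frac{H\eta^4d}{m}\Big)^{1/5}\Big\}.\tag{1}$$
The term $\Delta$ is the cost of adaptivity. For general Lipschitz losses ($H=\infty$), this has three consequences.

- Reaching risk $O(\eta)$ takes $\Theta(1/\eta^2+d/\eta)$ samples, against $\Theta(1/\eta^2)$ for oblivious corruptions.
- The best dimension-free guarantee is $\Theta(1/\sqrt m+\sqrt\eta)$. In high dimension, $k$ corrupted examples multiply the optimal risk by a factor of order $\sqrt k$.
- At $d=m\ge\eta^{-2}$ the rate is $\eta^{3/4}$, so neither of the previous exponents is correct.

Second, we give a learner that attains (1). We also show that regularized empirical risk minimization (ERM), the usual dimension-free method, is polynomially suboptimal for every choice of its parameter.

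### 1.1 Related Work

**Robust convex optimization.** Prasad et al. [9] and Diakonikolas et al. [10] combine gradient methods with robust mean estimation. Gao et al. [11] assume that the gradients have covariance at most $\sigma^2I$. They obtain the rate $\sigma\sqrt\eta+\sigma\sqrt{d/m}$ up to logarithms, which is optimal for that class. The term $\sqrt\eta$ there is already present in mean estimation with oblivious corruptions. For the bounded gradients studied here, mean estimation costs only $\eta+1/\sqrt m$ against either adversary.

**Adaptive vs. oblivious adversaries.** Blanc et al. [5] asked how much an adversary gains from adaptivity. Blanc and Valiant [6] proved a general equivalence, in which the sample size grows polynomially in the original sample size and in the logarithm of the domain size. This does not determine rates. Canonne et al. [7] found a sharp separation for Gaussian mean testing, and Lechner et al. [8] separated the two adversaries in distribution learning. We know of no earlier separation for stochastic convex optimization.

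**Uniform convergence in convex problems.** The failure of ERM on clean data is studied in [2, 3, 4], and distribution-dependent explanations of generalization in [12, 13]. The negative results in these works concern particular learners or analyses. Ours applies to all learners.

**Borrowed ideas.** Our lower bound, which resembles the bad-dataset argument of [1], uses Feldman's penalty [3], a thresholded maximum over nearly orthogonal directions. Couplings in Hamming distance are also a known tool against adaptive adversaries; see [7]. The upper bound uses the regularized Gibbs distribution from private optimization [14], the Bregman decomposition of [4], stability [15], and a PAC-Bayesian inequality [16] with a prior built from part of the data [17].

## 2 Existing bounds vs. dimension

**Setup and notation.** Let $W$ be the closed Euclidean unit ball of $\mathbb R^d$. A loss $f(w,z)$ is measurable in $z$, and is convex and $1$-Lipschitz in $w\in\mathbb R^d$ with an $H$-Lipschitz gradient. The value $H=\infty$ means that no smoothness is assumed. Subtracting $f(0,z)$, we may take $f(0,z)=0$. Write
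$$\mathcal L_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}f(w,z),\qquad 
\hat{\mathcal L}_S(w)=\frac1{|S|}\sum_{z\in S}f(w,z),\qquad 
\mathcal E_{\mathcal D}(w)=\mathcal L_{\mathcal D}(w)-\min_W\mathcal L_{\mathcal D}.$$
Throughout, $m\ge2$ and $\eta m$ is an integer between $1$ and $m$.

**Oblivious corruptions are cheap.** If $\mathcal D'$ is within total variation distance $\eta$ of $\mathcal D$, then $\mathcal L_{\mathcal D}-\mathcal L_{\mathcal D'}$ is $2\eta$-Lipschitz. Hence SGD on samples from $\mathcal D'$ has excess risk $O(1/\sqrt m+\eta)$ under $\mathcal D$.

**Bounds that hold for all empirical minimizers grow with $d$.** An empirical minimizer of an adaptively corrupted sample is a $4\eta$-approximate minimizer of the clean one. Uniform convergence therefore gives $\tilde O(\eta+\sqrt{d/m})$, and the sharper analysis of [4] gives $\tilde O(\eta+1/\sqrt m+d/m)$. Both are vacuous when $d\ge m$.

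**Regularization stops at $\sqrt\eta$.** Regularized ERM minimizes $\hat{\mathcal L}_S(w)+\frac\lambda2\|w\|^2$ over $W$. Corruptions move its output by at most $2\eta/\lambda$, so $\lambda=\sqrt\eta$ gives excess risk $O(\sqrt\eta)$. For this learner, that bound is already tight when $d$ is proportional to $m$.

**Proposition 2.1.** *Let $H=\infty$ and $d\ge23(m+1)$. For every $\lambda>0$ there are a loss, a distribution and an adaptive adversary for which regularized ERM has excess risk at least $\sqrt\eta/4$ with probability one.*

The proof is in Appendix E.

## 3 Provable cost of adaptivity

**Preliminaries.** A learner knows $f,m,d,\eta,H$. It maps a dataset of size $m$ to a point of $W$, possibly using private randomness. An adversary knows $\mathcal D$ and the learner, and may also be randomized.

**Definition 3.1.** An **oblivious adversary** chooses $\mathcal D'$ within total variation distance $\eta$ of $\mathcal D$. The learner receives a sample from $(\mathcal D')^m$.

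**Definition 3.2.** An **adaptive adversary** sees $S\sim\mathcal D^m$ and changes at most $\eta m$ of its entries. The learner receives the result $\tilde S$.

**Definition 3.3.** The **minimax adaptive risk** is
$$\epsilon_{\rm adapt}=\sup_f\ \inf_{\mathcal A}\ \sup_{\mathcal D,\ \text{adversary}}\mathbb E\,\mathcal E_{\mathcal D}(\mathcal A(\tilde S)).$$
The **minimax oblivious risk** $\epsilon_{\rm obl}$ is defined in the same way.

By Section 2 and Lemma C.1, $\epsilon_{\rm obl}=\Theta(1/\sqrt m+\eta)$. Theorems 3.1 and 3.2 below show that $\epsilon_{\rm adapt}=\Theta(\Psi)$. Both proofs are governed by the increasing functions
$$\omega(r)=\min\{r,Hr^2\},\qquad \Gamma(r)=\omega(r)\min\{1,dr^2/m\}.$$
Informally, $\Gamma(r)$ is the largest risk that a displacement of length $r$ can hide from the sample. The number $\Delta$ solves $\Gamma(\eta/\Delta)=\Delta$.

We first describe the idea of the lower bound. A deterministic learner that resists adaptive corruptions must succeed on *all* corruptions of every sample outside *one* exceptional set. This is the order of quantifiers in the tightest uniform convergence bound of [1, Definition 3.3], which is defeated there by a map $S\mapsto S'$ preserving $\mathcal D^m$.

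Such a map cannot by itself increase test error, because $S'$ is as good a training set as $S$. We therefore transform the distribution together with the sample. For a random $\mathcal D$, we construct $(\mathcal D',S')$ so that:

1. $(\mathcal D',S')$ has the same law as $(\mathcal D,S)$;
2. $S'$ usually differs from $S$ in at most $\eta m$ entries;
3. a point learned from $S'$ that is accurate for $\mathcal D'$ is usually inaccurate for $\mathcal D$.

The dataset $S'$ is then both a clean sample from $\mathcal D'$ and a corrupted sample from $\mathcal D$. The two distributions can be much further apart than $\eta$, which is why an oblivious adversary cannot imitate the construction.

### 3.1 A high-dimensional hard instance

**Setup.** Fix integers $K,\ell$ with $23K\ell\le d$, and let $r=1/\sqrt K$. Split the first $23K\ell$ coordinates of $w$ into blocks $w_1,\dots,w_K$ of equal length. To each $v\in\mathbb F_2^\ell$ assign a normalized sign vector $c(v)\in\mathbb R^{23\ell}$, so that $\langle c(u),c(v)\rangle\le1/4$ for $u\ne v$ (Lemma B.2). There are three kinds of examples.

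- A **blank** has loss $0$.
- A **hint** $(j,v)$ has loss $-\langle c(v),w_j\rangle$.
- A **check** $x=(x_1,\dots,x_K)\in(\mathbb F_2^\ell)^K$ has, when $H=\infty$, the loss
$$h_x(w)=\max\Big\{0,\ \max_{j,u:\ u\cdot x_j=1}\langle c(u),w_j\rangle-\frac r4\Big\}.$$
When $H<\infty$, its loss is the Moreau envelope $\min_y\{h_x(y)+\frac H2\|w-y\|^2\}$.

The envelope is convex and $1$-Lipschitz, has an $H$-Lipschitz gradient, and lies between $0$ and $h_x$.

The distribution $\mathcal D_\theta$ is indexed by a tuple $\theta=(v_1,\dots,v_K)$ of nonzero vectors. It produces each hint $(j,v_j)$ with probability $p$. With probability $s$ it produces a check whose components are independent, with $x_j$ uniform on $v_j^\perp$. Otherwise it produces a blank. The parameters are chosen in Appendix C.

**Theorem 3.1.** *For all $m,d,\eta,H$ there is a loss with the following property. For every learner there are a distribution $\mathcal D$ and an adaptive adversary such that*
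$$\Pr\big[\mathcal E_{\mathcal D}(\mathcal A(\tilde S))\ge10^{-7}\Psi\big]\ge\frac13 .$$

**Proof outline.** Take $p$ of order $\eta$. Following all the hints gains about $\eta\sqrt K=\eta/r$, so an accurate learner must follow most of them.

The adversary picks a random block $J$ and a random nonzero $v'_J$ orthogonal to that block's sampled checks. It rewrites every hint $(J,v_J)$ as $(J,v_J')$. This flips some signs of the advertised direction, in a pattern that the sample cannot detect. The resulting dataset has the law of a clean one and is independent of $J$. The learner therefore usually follows the false hint, and half of all fresh checks penalize it for doing so. The cost is about $s\,\omega(r)$.

A false hint exists as long as there are fewer than about $\ell\approx dr^2$ sampled checks. This allows $s\approx\min\{1,dr^2/m\}$, so the cost is about $\Gamma(r)$. Balancing it against $\eta/r$ gives $\Delta$.

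**Remark 3.1.** The instance has finitely many examples, each described by $O(d)$ bits. Its losses are not generalized linear. For Lipschitz generalized linear losses with bounded features, dimension-free uniform convergence gives the oblivious rate against both adversaries.

### 3.2 A Gibbs learner

**Setup.** For a dataset $V$, let $G_V$ be the distribution on $W$ with density proportional to
$$\exp\Big(-\beta\Big(\hat{\mathcal L}_V(w)+\frac\lambda2\|w\|^2\Big)\Big),\qquad 
\lambda=3\Psi,\quad \beta=\frac{\bar d}{\lambda},\quad \bar d=\max\{d,1/\eta\}.$$
The learner keeps a uniformly random subset $\tilde T$ of $n=\lfloor m/2\rfloor$ entries of $\tilde S$, discards the rest, and outputs $w\sim G_{\tilde T}$.

**Theorem 3.2.** *For every loss, distribution and adaptive adversary, this learner satisfies $\mathbb E\,\mathcal E_{\mathcal D}(w)\le157\,\Psi$.*

**Proof outline.** The adversary does not know which half is discarded. Stability then shows that $w$ performs well on the discarded examples. These are not yet a valid test set, since the corruptions may carry information about them.

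Let $r=\eta/\Psi$. The randomness of the Gibbs distribution limits that information to $O(\bar dr^2)$ nats. The corruptions also shift the Gibbs distribution by only $O(r)$. After removing a linear part from the loss, we may therefore truncate it at height $O(\omega(r))$. A PAC-Bayesian inequality for the truncated loss has error of order $\omega(r)\min\{1,\bar dr^2/m\}$, which is at most $\Psi$. The full proof is in Appendix D.

**Remark 3.2.** By convexity, the mean of $w$ given $\tilde S$ satisfies the same bound. This is a deterministic, permutation-invariant learner. The minimax rate is therefore unchanged if the adversary may see the learner's coins or reorder the data.

## 4 Conclusion and Future Work

We determined the minimax excess risk of Lipschitz and of smooth stochastic convex optimization under adaptive corruptions. The dimension, which plays no role for clean or obliviously corrupted data, enters once it exceeds the number of corrupted examples. Bad datasets with the law of clean ones, which appear in [1] as an obstacle to proofs, are here an obstacle to learning.

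Our results are for the Euclidean ball, and our learner is given $\eta$. Other geometries, and learners that adapt to an unknown corruption level, remain to be studied.

## A Summary of rates

For $m\ge\eta^{-2}$, the minimax risks are as follows, up to absolute constants.

| Setting | $d\le\eta m$ | Intermediate $d$ | Large $d$ |
|---|---|---|---|
| Oblivious, any $H$ | $\eta$ | $\eta$ | $\eta$ |
| Adaptive, $H=\infty$ | $\eta$ | $(\eta^3d/m)^{1/4}$ | $\eta^{1/2}$ for $d\ge m/\eta$ |
| Adaptive, $H=1$ | $\eta$ | $(\eta^4d/m)^{1/5}$ | $\eta^{2/3}$ for $d\ge m/\eta^{2/3}$ |

## B Useful Lemmas

**Lemma B.1.** *We have $\Gamma(\eta/\Delta)=\Delta$, and $\Gamma(\eta/\epsilon)\le\epsilon$ for all $\epsilon\ge\Delta$.*

*Proof.* Expanding the product of the two minima gives
$$\frac{\Gamma(\eta/\epsilon)}{\epsilon}=\min\Big\{\frac{\eta}{\epsilon^2},\ \frac{\eta^3d}{m\epsilon^4},\ \frac{H\eta^2}{\epsilon^3},\ \frac{H\eta^4d}{m\epsilon^5}\Big\}.$$
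This decreases in $\epsilon$, and by (1) it equals $1$ at $\epsilon=\Delta$. ∎

**Lemma B.2.** *For every $\ell\ge1$ there are unit vectors $c(v)\in\{\pm(23\ell)^{-1/2}\}^{23\ell}$, indexed by $v\in\mathbb F_2^\ell$, with $\langle c(u),c(v)\rangle\le1/4$ for all $u\ne v$.*

*Proof.* Draw $a_1,\dots,a_{23\ell}$ independently and uniformly from $\mathbb F_2^\ell$. Set $c(v)_i=(-1)^{a_i\cdot v}/\sqrt{23\ell}$. The inner product depends only on $u+v$, and for $u\neq v$ it is an average of $23\ell$ independent uniform signs. By Hoeffding's inequality and a union bound, the construction fails with probability at most $2^\ell e^{-23\ell/32}<1$. ∎

We use three standard results without proof.

**Lemma B.3.**

(a) *(Poincaré inequality; see [18].) Let $\pi$ have density proportional to $e^{-\Phi}$ on $W$, where $\Phi-\frac\alpha2\|\cdot\|^2$ is convex and $\alpha>0$. Every $L$-Lipschitz $\phi$ satisfies $\operatorname{Var}_\pi\phi\le L^2/\alpha$.*

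(b) *(See [19].) For a loss as in Section 2, every subgradient of $\mathcal L_{\mathcal D}$ at a point $u$ equals $\mathbb E_{z\sim\mathcal D}\,g(z)$ for some measurable $g$ with $g(z)\in\partial f(u,z)$ almost surely.*

(c) *(Donsker–Varadhan.) For probability measures $P,Q$ and bounded measurable $\phi$, we have $\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\phi$.*

The following properties of Gibbs distributions are also known (compare [14]). We include proofs for completeness.

**Lemma B.4.** *Let $V,V'$ be datasets of size $n$ that differ in at most $\rho n$ entries, and let $\phi$ be $L$-Lipschitz. Then:*

(a) $|\mathbb E_{G_V}\phi-\mathbb E_{G_{V'}}\phi|\le2L\rho/\lambda$;

(b) $\mathrm{KL}(G_{V'}\|G_V)\le2\beta\rho^2/\lambda$;

(c) $\mathbb E_{G_V}\hat{\mathcal L}_V\le\hat{\mathcal L}_V(u)+\lambda/2+d/\beta$ *for every $u\in W$.*

*Proof.* The function $\psi=\beta(\hat{\mathcal L}_{V'}-\hat{\mathcal L}_V)$ is $2\beta\rho$-Lipschitz. For $t\in[0,1]$, let $\pi_t\propto e^{-t\psi}G_V$. Its potential is a convex combination of those of $G_V$ and $G_{V'}$, so Lemma B.3(a) applies with $\alpha=\beta\lambda$. By Cauchy–Schwarz,
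$$\Big|\frac{d}{dt}\mathbb E_{\pi_t}\phi\Big|=|\operatorname{Cov}_{\pi_t}(\phi,\psi)|\le\frac{L\cdot2\beta\rho}{\beta\lambda}.$$
Integrating over $t$ gives (a).

For (b), let $A(t)=\ln\mathbb E_{\pi_0}e^{-t\psi}$. Then $A(0)=0$ and $A''(t)=\operatorname{Var}_{\pi_t}\psi\le4\beta\rho^2/\lambda$. Hence
$$\mathrm{KL}(\pi_1\|\pi_0)=A'(1)-A(1)=\int_0^1tA''(t)\,dt\le\frac{2\beta\rho^2}{\lambda}.$$

For (c), let $\Phi$ be $\hat{\mathcal L}_V+\frac\lambda2\|\cdot\|^2$ minus its value at $u$, and put $Z(t)=\int_We^{-t\beta\Phi}$. For $t\in(0,1]$, convexity gives $\Phi(u+t(w-u))\le t\Phi(w)$. Restricting the integral $Z(1)$ to $u+t(W-u)$ yields $Z(1)\ge t^dZ(t)$. Equality holds at $t=1$, so the derivative of $d\ln t+\ln Z(t)$ there is nonnegative. This says that $\beta\,\mathbb E_{G_V}\Phi\le d$. The regularizer lies in $[0,\lambda/2]$ on $W$, and (c) follows. ∎

## C Proof for Theorem 3.1

We prove three separate lower bounds. Lemma C.1 gives $1/(4\sqrt m)$ and $\eta/3$. Lemma C.4 gives $10^{-6}\Delta$ when $\Delta\ge16\eta$. When $\Delta<16\eta$, the bound $\eta/3$ is already larger than $10^{-6}\Delta$. The largest of the three quantities is at least $10^{-7}\Psi$, so choosing the corresponding loss proves the theorem.

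The first two bounds are the usual two-point arguments.

**Lemma C.1.** *Let $z\in\{\pm1\}$, and let $f(w,z)$ be $z$ times the first coordinate of $w$. Let $\mu\in\{1/(4\sqrt m),\eta/3\}$. For every learner, some distribution and adaptive adversary force excess risk at least $\mu$ with probability at least $1/3$. The same holds for oblivious adversaries.*

*Proof.* Let $\mathcal D_\pm$ have mean $\pm\mu$. The two excess risks of any $w$ sum to $2\mu$. It therefore suffices to couple the learner's inputs under the two distributions so that they agree with probability at least $2/3$.

Suppose $\mu=1/(4\sqrt m)$. Then $\mathrm{KL}(\mathcal D_+\|\mathcal D_-)=\mu\ln\frac{1+\mu}{1-\mu}\le3\mu^2$. By Pinsker's inequality, the clean samples are within total variation distance $\sqrt{3/32}<1/3$.

Suppose $\mu=\eta/3$. Couple the samples so that each entry differs with probability $\mu$. By Markov's inequality, with probability at least $2/3$ an adaptive adversary can afford to turn one into the other. An oblivious adversary can simply replace $\mathcal D_+$ by $\mathcal D_-$. ∎

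For the rest of this appendix, assume $\Delta\ge16\eta$. Use the instance of Section 3.1 with
$$K=\Big\lfloor\frac{\Delta^2}{\eta^2}\Big\rfloor,\qquad 
\ell=\Big\lfloor\frac d{23K}\Big\rfloor,\qquad 
p=\frac\eta{10},\qquad 
s=\min\Big\{\frac12,\frac{\ell}{20m}\Big\}.$$

By (1), $K\le1/\eta$, so $Kp+s\le1$. Also by (1), $K^2\le d/(\eta m)\le d$. Thus $d/K\ge K\ge256$, which gives $\ell\ge11$ and $\ell\ge dr^2/46$. Since $r\ge\eta/\Delta$, Lemma B.1 gives $\Gamma(r)\ge\Delta$. Consequently,
$$p\sqrt K\ge\frac\Delta{15},\qquad s\,\omega(r)\ge\frac{\Gamma(r)}{920}\ge\frac\Delta{920}.\tag{2}$$
Write $\epsilon=10^{-6}\Delta$ and $\mathcal E_\theta=\mathcal E_{\mathcal D_\theta}$. We say that $w$ **follows** $(j,u)$ if $\langle c(u),w_j\rangle\ge r/2$.

We first show that an accurate point follows nearly all true hints and no false ones.

**Lemma C.2.** *Suppose $w\in W$ and $\mathcal E_\theta(w)<\epsilon$. Then:*

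(a) *$w$ follows $(j,v_j)$ for at least $0.99K$ indices $j$;*

(b) *$w$ follows no $(j,u)$ with $u\notin\{0,v_j\}$.*

*Proof.* Let $w_\theta$ be the unit vector whose blocks are $r\,c(v_j)$. For any check produced by $\mathcal D_\theta$, the condition $u\cdot x_j=1$ forces $u\neq v_j$. Hence $h_x(w_\theta)=0$. Check losses are nonnegative, and $w_\theta$ minimizes the expected hint loss. Therefore
$$\mathcal E_\theta(w)=p\sqrt K\,\big(1-\langle w_\theta,w\rangle\big)+s\,\mathbb E_xf(w,x),\tag{3}$$
where $x$ is a random check and both terms are nonnegative.

The first term of (3) is at least $\frac12p\sqrt K\,\|w-w_\theta\|^2$. Each true hint that $w$ does not follow contributes at least $r^2/4=1/(4K)$ to this squared distance. By (2), the fraction of such hints is at most $8\epsilon/(p\sqrt K)<0.01$. This proves (a).

Suppose $w$ follows $(j,u)$ with $u\notin\{0,v_j\}$. Then $x_j\mapsto u\cdot x_j$ is a nonzero linear functional on $v_j^\perp$. It equals $1$ with probability $1/2$, and in that case $h_x(w)\ge r/4$.

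For such an $x$, every $y$ satisfies either $h_x(y)\ge r/8$ or $\|w-y\|>r/8$. So, for finite and infinite $H$ alike,
$$f(w,x)\ge\min\{r/8,\ Hr^2/128\}\ge\omega(r)/128.$$
By (2) and (3), $\mathcal E_\theta(w)\ge\Delta/(920\cdot256)>\epsilon$, a contradiction. ∎

Next we construct the bad dataset. Draw $\theta$ uniformly, and then $S\sim\mathcal D_\theta^m$. Let $N_j$ be the subspace of vectors orthogonal to the $j$th component of every check in $S$. It contains $v_j$.

Draw $J$ uniformly from $\{1,\dots,K\}$, and then $v_J'$ uniformly from $N_J\setminus\{0\}$, both with fresh randomness. Obtain $\theta'$ from $\theta$ by replacing $v_J$ with $v_J'$. Obtain $S'$ from $S$ by replacing every hint $(J,v_J)$ with $(J,v'_J)$.

**Lemma C.3.** *The pair $(\theta',S')$ has the same law as $(\theta,S)$ and is independent of $J$. Moreover,*
$$\Pr[S'\text{ and }S\text{ differ in more than }\eta m\text{ entries}]\le\tfrac1{10},\qquad 
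\Pr[v'_J=v_J]\le\tfrac1{10}+\tfrac1{31}.$$

*Proof.* Let $\Sigma$ be the dataset $S$ with each hint $(j,v_j)$ shortened to its index $j$. Then $\Sigma$ determines all the $N_j$. The pair $(\theta,\Sigma)$ determines $S$, and $(\theta',\Sigma)$ determines $S'$ by the same rule.

Given $\theta$, a particular value of $\Sigma$ with $a$ hints, $b$ blanks and $M$ checks has probability
$$p^a\,(1-Kp-s)^b\,\big(s\,2^{-K(\ell-1)}\big)^M\prod_{j=1}^K\mathbf 1[v_j\in N_j].$$
Hence, given $\Sigma$, the vectors $v_j$ are independent and uniform on $N_j\setminus\{0\}$. Redrawing any fixed one of them preserves the joint law. So, conditionally on each value of $J$, the pair $(\theta',S')$ has the law of $(\theta,S)$. This proves the first claim.

The expected number of hints with index $J$ is $pm=\eta m/10$. Markov's inequality gives the first probability bound.

The expected number of checks is at most $\ell/20$. So with probability at least $9/10$ there are at most $\ell/2$ checks. In that case $\dim N_J\ge5$, and $v'_J=v_J$ has conditional probability at most $1/31$. ∎

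We finish with a union bound over four events, as in [1].

**Lemma C.4.** *For every learner there are a tuple $\theta$ and an adaptive adversary such that $\Pr[\mathcal E_\theta(\mathcal A(\tilde S))\ge\epsilon]>1/3$.*

*Proof.* Suppose the probability is at most $1/3$ for every $\theta$ and every adversary. Let $w=\mathcal A(S')$, computed with independent coins. Consider the following events.

(i) The datasets $S$ and $S'$ differ in more than $\eta m$ entries, or $v'_J=v_J$. By Lemma C.3, this has probability at most $\frac15+\frac1{31}$.

(ii) $\mathcal E_{\theta'}(w)\ge\epsilon$. Given $\theta'$, the dataset $S'$ is a clean sample from $\mathcal D_{\theta'}$. Applying our assumption to the adversary that changes nothing, this has probability at most $\frac13$.

(iii) $\mathcal E_{\theta'}(w)<\epsilon$, but $w$ does not follow $(J,v'_J)$. The index $J$ is uniform and independent of $(\theta',w)$. By Lemma C.2(a), this has probability at most $\frac1{100}$.

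(iv) The datasets differ in at most $\eta m$ entries, and $\mathcal E_\theta(w)\ge\epsilon$. Consider the adversary that submits $S'$ when it can afford to, and $S$ otherwise. By our assumption, this event has probability at most $\frac13$.

These bounds sum to less than $0.91$, so with positive probability none of the events occurs. Then $\mathcal E_\theta(w)<\epsilon$, while $w$ follows $(J,v'_J)$ with $v'_J\notin\{0,v_J\}$. This contradicts Lemma C.2(b). ∎

## D Proof for Theorem 3.2

Choose $2n$ distinct positions in uniformly random order, independently of $(S,\tilde S)$. Let $T$ and $U$ be the entries of $S$ at the first $n$ and last $n$ of these positions. Define $\tilde T$ and $\tilde U$ from $\tilde S$ in the same way.

Then $T$ and $U$ are independent samples from $\mathcal D^n$. Since $m\le3n$, each differs from its corrupted version in at most $3\eta n$ entries. Put
$$P=G_T,\qquad Q=G_{\tilde T},\qquad r=\eta/\Psi,\qquad R=8\,\omega(r).$$
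The learner's output is $w\sim Q$. An unmarked $\mathbb E$ averages over all randomness, including $w$.

Lemmas B.3(a) and B.4, with $\rho=3\eta$, give for every $L$-Lipschitz $\phi$
$$|\mathbb E_Q\phi-\mathbb E_P\phi|\le2Lr,\qquad 
\operatorname{Var}_Q\phi\le L^2/\bar d,\qquad 
\mathrm{KL}(Q\|P)\le2\bar dr^2.\tag{4}$$
Since $1/m\le\Psi^2$, we also have
$$\frac\lambda2+\frac d\beta+\frac2{\lambda n}\le\frac32\Psi+3\Psi+2\Psi\le7\Psi.\tag{5}$$

Let $w^\star$ minimize $\mathcal L_{\mathcal D}$ over $W$. By first-order optimality and Lemma B.3(b), there are subgradients $g(z)\in\partial f(w^\star,z)$ whose mean $\bar g$ satisfies
$$\Lambda(w):=\langle\bar g,w-w^\star\rangle\ge0\quad\text{for all }w\in W.$$
Following [4], define
$$B(w,z)=f(w,z)-f(w^\star,z)-\langle g(z),w-w^\star\rangle.$$
For $\mathcal D$-almost every $z$, this function of $w$ is nonnegative and $2$-Lipschitz on $\mathbb R^d$. We evaluate it only on clean examples. Write $\hat B_U(w)$ for its average over $U$. With $z\sim\mathcal D$ a fresh example,
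$$\mathcal E_{\mathcal D}(w)=\Lambda(w)+\mathbb E_z\min\{B(w,z),R\}+\mathbb E_z\big(B(w,z)-R\big)_+.\tag{6}$$

The theorem follows from the four lemmas below. Lemmas D.3 and D.4 bound the expectation of (6) by $\mathbb E[\Lambda(w)+2\hat B_U(w)]+119\Psi$. Since $\Lambda\ge0$, Lemma D.2 bounds this by $157\Psi$.

We begin with the Gibbs distribution of the clean half.

**Lemma D.1.** $\mathbb E\big[\mathbb E_P\,\mathcal E_{\mathcal D}\big]\le7\Psi$.

*Proof.* Exchanging one entry of $T$ with a fresh example preserves their joint law. Lemma B.4(a) with $\rho=1/n$, averaged over the entries, therefore gives
$$\mathbb E\big[\mathbb E_P(\mathcal L_{\mathcal D}-\hat{\mathcal L}_T)\big]\le\frac2{\lambda n}.$$
Now apply Lemma B.4(c) with $u=w^\star$, the identity $\mathbb E\hat{\mathcal L}_T(w^\star)=\mathcal L_{\mathcal D}(w^\star)$, and (5). ∎

Next we show that the actual output performs well on the discarded half.

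**Lemma D.2.** $\mathbb E[\Lambda(w)+\hat B_U(w)]\le19\Psi$.

*Proof.* Condition on $(S,\tilde S)$. Exchanging the $i$th position of $\tilde T$ with the $i$th position of $\tilde U$ preserves the law of the positions. It changes at most one entry of $\tilde T$. By Lemma B.4(a),
$$\mathbb Ef(w,\tilde U_i)\le\mathbb Ef(w,\tilde T_i)+\frac2{\lambda n}.$$
Average over $i$, and apply Lemma B.4(c) and (5). Since $\tilde T$ and $\tilde U$ have the same law,
$$\mathbb E\big[\hat{\mathcal L}_{\tilde U}(w)-\hat{\mathcal L}_{\tilde U}(w^\star)\big]\le7\Psi.$$
The function $\hat{\mathcal L}_U-\hat{\mathcal L}_{\tilde U}$ is $6\eta$-Lipschitz, and $\|w-w^\star\|\le2$. So replacing $\tilde U$ by $U$ adds at most $12\eta$.

Now remove the conditioning, and let $\hat g_U$ be the average of $g$ over $U$. Then
$$\Lambda(w)+\hat B_U(w)\le\hat{\mathcal L}_U(w)-\hat{\mathcal L}_U(w^\star)+2\|\hat g_U-\bar g\|.$$
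As $\|g(z)\|\le1$, we have $\mathbb E\|\hat g_U-\bar g\|\le1/\sqrt n\le2/\sqrt m$. The total is at most $7\Psi+12\eta+4/\sqrt m\le19\Psi$. ∎

The part of $B$ above height $R$ can be charged to the clean Gibbs distribution.

**Lemma D.3.** $\mathbb E\big[\mathbb E_z(B(w,z)-R)_+\big]\le23\Psi$.

*Proof.* Fix $z$ and the datasets, and write $B=B(\cdot,z)$. We claim that
$$\mathbb E_Q(B-R)_+\le3\,\mathbb E_PB+\frac3{2r\bar d}.\tag{7}$$

First suppose $Hr\ge1$, so that $R=8r$. Let $X=B-\mathbb E_QB$. By (4), $B\le\mathbb E_PB+4r+X$ and $\mathbb E_QX^2\le4/\bar d$. Using $(x-a)_+\le x^2/(4a)$ for $a>0$,
$$(B-R)_+\le\mathbb E_PB+(X-4r)_+\le\mathbb E_PB+\frac{X^2}{16r}.$$
This implies (7).

Now suppose $Hr<1$, so that $R=8Hr^2$. The function $B$ is nonnegative on $\mathbb R^d$ and has an $H$-Lipschitz gradient. Hence
$$0\le B\big(w-\nabla B(w)/H\big)\le B(w)-\frac{\|\nabla B(w)\|^2}{2H}.$$
It follows that $\sqrt{B+t}$ is $\sqrt{H/2}$-Lipschitz for every $t>0$, and so $\sqrt B$ is too. Let $X=\sqrt B-\mathbb E_Q\sqrt B$. By (4),
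$$\sqrt B\le\mathbb E_P\sqrt B+r\sqrt{2H}+|X|.$$
Squaring and applying Jensen's inequality gives $B\le3\,\mathbb E_PB+6Hr^2+3X^2$. Also, $\mathbb E_QX^2\le H/(2\bar d)\le1/(2r\bar d)$. Again (7) follows.

Finally, average (7) over $z$ and the datasets. We have $\mathbb E_zB(\cdot,z)\le\mathcal E_{\mathcal D}$ on $W$, and $1/(r\bar d)\le\eta/r=\Psi$. By Lemma D.1, the result is at most $21\Psi+\frac32\Psi$. ∎

For the truncated part, the discarded half serves as a test set despite the corruptions.

**Lemma D.4.** $\mathbb E\big[\mathbb E_z\min\{B(w,z),R\}\big]\le2\,\mathbb E\hat B_U(w)+96\Psi$.

*Proof.* Let $b(u,z)=\min\{B(u,z),R\}/R\in[0,1]$. Write $b_{\mathcal D}(u)$ for its mean and $\hat b_U(u)$ for its average over $U$. Put
$$\phi_U(u)=n\Big(\tfrac12b_{\mathcal D}(u)-\hat b_U(u)\Big).$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_ze^{-b(u,z)}\le e^{-b_{\mathcal D}(u)/2}$. Hence $\mathbb E_Ue^{\phi_U(u)}\le1$ for each fixed $u$. The distribution $P$ depends only on $T$, which is independent of $U$. By Jensen's inequality, $\mathbb E\ln\mathbb E_Pe^{\phi_U}\le0$.

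Lemma B.3(c) holds for each realization of the datasets, regardless of how $Q$ depends on $U$. Together with (4), it gives $\mathbb E\,\phi_U(w)\le2\bar dr^2$. Combining this with the trivial bound $b_{\mathcal D}\le1$,
$$\mathbb E\,b_{\mathcal D}(w)\le2\,\mathbb E\,\hat b_U(w)+\min\Big\{1,\frac{4\bar dr^2}{n}\Big\}
\le2\,\mathbb E\,\hat b_U(w)+12\min\Big\{1,\frac{\bar dr^2}m\Big\}.$$
Multiply by $R=8\,\omega(r)$, and use $R\,\hat b_U\le\hat B_U$. It remains to check that
$$\omega(r)\min\{1,\bar dr^2/m\}\le\Psi.$$
If $\bar d=d$, this is Lemma B.1 with $\epsilon=\Psi$. If $\bar d=1/\eta$, the left side is at most $r^3/(\eta m)=\eta^2/(m\Psi^3)$. This is at most $\Psi$, because $\eta\le\Psi$ and $1/m\le\Psi^2$. ∎

## E Proof for Proposition 2.1

First suppose $\lambda\ge\sqrt\eta$. Let every example have loss $-\frac12\sqrt\eta$ times the first coordinate of $w$, and make no corruptions. The first coordinate of the regularized minimizer is $\sqrt\eta/(2\lambda)\le1/2$. Its excess risk is therefore at least $\sqrt\eta/4$.

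Now suppose $\lambda<\sqrt\eta$. Use the hints and checks of Section 3.1 with one block and $\ell=m+1$, but set $r=\min\{1,\eta/\lambda\}\ge\sqrt\eta$ in the definition of $h_x$. Let $\mathcal D$ always produce a check that is uniform on $\mathbb F_2^\ell$. Then $\min_W\mathcal L_{\mathcal D}=\mathcal L_{\mathcal D}(0)=0$.

Since $\ell>m$, some $v\neq0$ is orthogonal to all $m$ sampled checks. The adversary replaces $\eta m$ entries by the hint $(1,v)$. Viewing $c(v)$ as a vector of $\mathbb R^d$, the regularized empirical objective is at least
$$-\eta\langle c(v),w\rangle+\frac\lambda2\|w\|^2.$$
This lower bound is uniquely minimized over $W$ at $w=r\,c(v)$. Every sampled check has loss zero there, so equality holds and regularized ERM outputs $r\,c(v)$.

A fresh check has $v\cdot x=1$ with probability $1/2$, and its loss is then at least $3r/4$. The excess risk is at least $3r/8\ge\sqrt\eta/4$. ∎
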